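# Sparse Encoding of Attractive Ising Models from Pair Marginals, for Traffic Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of a binary field on a graph from historical pair marginals and from the reports of a sparse fleet of probe vehicles. We prove that every attractive Ising model on $n$ vertices, whatever its degrees, couplings and external fields, lies within relative entropy $\varepsilon n$ of an attractive model with $O_\varepsilon(n)$ edges and total weight $O_\varepsilon(n)$. Such a model can be computed in nearly linear time from pair marginals known to a precision that depends only on $\varepsilon$. Although it may give wrong weights to the phases, any positive density of probes corrects this defect. The Bayes-optimal prediction is then obtained, up to an arbitrarily small average error, in a bounded number of operations per vertex. Both results extend to arbitrary traffic laws, with an error controlled by their distance to the attractive class. Both fail for frustrated Ising models.

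## 1 Introduction

On most roads, congestion is measured only by the few equipped vehicles that happen to drive there. Over months, these vehicles provide statistics on pairs of neighboring road segments. On a given day, they reveal the state of a small random part of the network. A prediction system must combine the two sources, and must do so in real time.

Furtlehner, Lasgouttes and de La Fortelle [11] split this task in two: encode the historical marginals in an Ising model, then decode the conditional probabilities given the reports. They used the Bethe approximation for the first step and belief propagation (BP) for the second. They observed that the fixed point carrying the data can be unstable, and weakened the correlations to stabilize it. The obstruction is intrinsic, since some marginals cannot be reproduced by BP with any parameters [16, 24]. Convex surrogates restore stability [27], but not exactness. This leaves open whether the task can be carried out accurately, by any method, when correlations are strong.

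The known results fall into two groups. The first concerns encoding. Recovering a general Ising model from its marginals is computationally hard [4, 22]. Efficient learning algorithms use complete samples and conditions on the interactions [12, 18], or assume a tree [3]. For Gaussian laws, attractiveness alone gives consistency in relative entropy per coordinate, provided correlations stay away from $1$ [26].

The second group concerns decoding. Attractive models are tractable when all fields have the same sign [17]. Probes, however, report both fluid and congested links. Approximating the partition function then becomes equivalent to approximately counting bipartite independent sets [13], for which a recent algorithm takes time $\exp(\tilde O(n^{1/3}))$ [19]. El Alaoui and Montanari [8] proved, for a related observation model, that a few revealed vertices make local decoding optimal when the model is known and the graph is amenable.

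We solve both problems for attractive models on every graph, with no condition on the temperature, the fields or the degrees. The main new fact is structural: the attractive models of bounded average weight are dense among all attractive models, uniformly in $n$, for the relative entropy per vertex. Without fields, a sparse approximation with uncontrolled weights follows from cut sparsification [2]; see [10] for its use in sampling. With mixed fields, the energy is a directed cut function, which has no sparsifier in general. The bound on the weights is what allows rough data to suffice.

Section 2 describes the model. Section 3 states the results and the algorithms, and Section 4 contains the proofs. Section 5 discusses the amount of data required and gives a frustrated counterexample. Section 6 lists open questions.

## 2 Traffic description and attractive models

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph with $\mathcal V=\{1,\dots,n\}$, $n\ge2$, and $m$ edges. In the application, a vertex $\alpha$ is a road segment at a given time, and $\tau_\alpha=1$ means that it is congested. The configuration $\tau\in\{0,1\}^{\mathcal V}$ has an unknown law $P$. If the interaction graph is unknown, one takes $\mathcal G$ complete. We write $H$ for entropy, $h$ for binary entropy and $D$ for relative entropy, all in natural units.

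An *attractive model* on $\mathcal G$ is a law

$$\mu(\tau)\propto\prod_{\alpha\in\mathcal V}\phi_\alpha(\tau_\alpha)\prod_{(\alpha,\beta)\in\mathcal E}\psi_{\alpha\beta}(\tau_\alpha,\tau_\beta),$$

with positive factors such that $\psi_{\alpha\beta}(0,0)\psi_{\alpha\beta}(1,1)\ge\psi_{\alpha\beta}(0,1)\psi_{\alpha\beta}(1,0)$. We do not assume that $P$ has this form, and we set

$$\Delta(P)=\frac1n\inf\{D(P\|\mu):\ \mu\text{ attractive on }\mathcal G\}.$$

This quantity vanishes for attractive models and their limits. It is $o(1)$ for an attractive model conditioned on any event of probability $e^{-o(n)}$, for instance a prescribed succession of fluid and congested phases whose cost is subextensive.

It is convenient to write energies as cuts. Add two vertices $\top$ and $\bot$, whose values are always $1$ and $0$. Let $\mathcal A$ consist of both orientations of every edge, together with all the arcs $(\top,\alpha)$ and $(\alpha,\bot)$. For $w\in[0,\infty)^{\mathcal A}$ and $x\in[0,1]^{\mathcal V}$, put

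$$U_w(x)=\sum_{(\alpha,\beta)\in\mathcal A}w_{\alpha\beta}(x_\alpha-x_\beta)_+,\qquad \mu_w(\tau)=\frac{e^{-U_w(\tau)}}{Z_w},\qquad |w|=\sum_{e\in\mathcal A} w_e .$$

The attractive models are exactly the $\mu_w$, because $-\log\psi_{\alpha\beta}$ is an affine function plus a nonnegative multiple of $\tau_\alpha(1-\tau_\beta)$. Moreover, every attractive model has a representation with

$$\min_\tau U_w(\tau)=0. \tag{2.1}$$

To obtain it, replace $w$ by the residual capacities of a maximum flow from $\top$ to $\bot$. This lowers every cut by the value of the minimum cut. The residual arcs that enter $\top$ or leave $\bot$ are never cut, and can be dropped.

For a law $\nu$ and any two vertices, including $\top$ and $\bot$, let

$$d^\nu_{\alpha\beta}=\nu(\tau_\alpha=1,\ \tau_\beta=0).$$

These numbers satisfy the triangle inequality. Their restriction to $\mathcal A$ determines all vertex and edge marginals. We shall often use the identity

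$$D(\nu\|\mu_w)=\log Z_w+\langle w,d^\nu\rangle-H(\nu)\ \ge0. \tag{2.2}$$

Minimizing $D(P\|\mu_w)$ thus amounts to minimizing the convex function

$$\Gamma(w)=\log Z_w+\langle w,d^P\rangle=H(P)+D(P\|\mu_w).$$

Two kinds of data are available.

- *Historical data* are numbers $\hat d_e\in[0,1]$, $e\in\mathcal A$. They are called *$\eta$-accurate* if $|\hat d_e-d^P_e|\le\eta$ for all $e$.
- *Current data* come from a family of routes that cover $\mathcal V$, each containing at most $\ell$ vertices. Route $r$ is driven by a probe with probability $\delta_r\ge\delta>0$, independently of the other routes and of $\tau$. The observation $Y$ lists the driven routes and the values of $\tau$ on them.

We call $\varrho=\delta/\ell$ the probe rate. When $\ell=1$, vertices are revealed independently. We write $P_y$ and $\mu_y$ for the conditional laws of $\tau$ given $Y=y$.

## 3 The encoding and decoding algorithms

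### 3.1 Statement of the results

Running times count operations on real numbers and elementary random draws. The first theorem answers the encoding question.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there are positive constants $\eta,B,C$, depending only on $\varepsilon$, with the following property. For every graph $\mathcal G$, every law $P$ and all $\eta$-accurate historical data, the algorithm of Section 3.3 runs in time $C(n+m)\log n$ and returns random weights $w$ such that*

$$|w|\le Bn,\qquad \#\{e:w_e\ne0\}\le Cn,\qquad \mathbb E\,D(P\|\mu_w)\le\bigl(\Delta(P)+\varepsilon\bigr)n .$$

An error of $\varepsilon n$ in relative entropy does not by itself control any marginal: in a two-phase model, it is enough to reverse the dominant phase. The second theorem shows that it does control the predictions, once probes are present.

**Theorem 3.2.** *For every $\varepsilon\in(0,1)$ and $\varrho\in(0,1]$ there are positive constants $\eta,C$, depending only on $\varepsilon$ and $\varrho$, with the following property. For every graph $\mathcal G$, every law $P$, every route system of rate $\varrho$ and all $\eta$-accurate historical data, the algorithm of Section 3.4 produces beliefs $b_\alpha$ such that*

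$$\mathbb E\,\frac1n\sum_{\alpha\in\mathcal V}\bigl|b_\alpha-P(\tau_\alpha=1\mid Y)\bigr|\ \le\ \varepsilon+4\sqrt{\Delta(P)/\varrho}.$$

*After an off-line computation taking time $C(n+m)\log n$, each belief costs at most $C$ operations. The belief $b_\alpha$ uses only the reports on a set of at most $C$ vertices. This set lies within distance $C$ of $\alpha$ and is chosen independently of $Y$.*

For attractive traffic, rough pair marginals are therefore as useful as complete knowledge of $P$ combined with unlimited computing power.

### 3.2 The propagation procedure

Both algorithms rely on an approximate sampler for $(\mu_w)_y$, where the observation $y$ may be empty. It is a stochastic subgradient method whose iterates are evaluated recursively, on demand. This device comes from multistage stochastic programming; see Zhang and Jaillet [28] and the concurrent work cited there.

A variable is *logistic* if it exceeds $t$ with probability $1/(1+e^t)$. Let $c_\alpha$ be $1$ plus the total weight of the arcs having $\alpha$ as an endpoint. Fix a number of rounds $T$, and put $\theta=1/(3\sqrt T)$. Each round $j=0,\dots,T-1$ has an independent *seed*, consisting of the following independent draws:

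- a vector $L^j$ of $n$ logistic variables;
- for each $\alpha$, one arc $e$ at $\alpha$, chosen with probability $w_e/c_\alpha$, or no arc with probability $1/c_\alpha$.

We define functions $x^j_\alpha(\lambda)$ of $\lambda\in\mathbb R^n$. If $\alpha$ is observed, or is $\top$ or $\bot$, then $x^j_\alpha$ is constantly equal to its known value. Otherwise $x^0_\alpha=0$ and

$$x^{j+1}_\alpha(\lambda)=\Pi_{[0,1]}\Bigl(x^j_\alpha(\lambda)+\theta\bigl(\lambda_\alpha/c_\alpha-g^j_\alpha(\lambda)\bigr)\Bigr), \tag{3.1}$$

where $\Pi_I$ denotes projection on the interval $I$. Writing $\lambda'=(\lambda_1,\dots,\lambda_\alpha,L^j_{\alpha+1},\dots,L^j_n)$, the message is

$$g^j_\alpha(\lambda)=\begin{cases}\ \ \mathbf 1\{x^j_\alpha(\lambda)>x^j_\beta(\lambda')\}&\text{if the arc chosen at $\alpha$ is }(\alpha,\beta),\\ -\mathbf 1\{x^j_\beta(\lambda')>x^j_\alpha(\lambda)\}&\text{if it is }(\beta,\alpha),\\ \ \ 0&\text{if there is none.}\end{cases}$$

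By induction, $x^j_\alpha(\lambda)$ depends on $\lambda$ only through $\lambda_1,\dots,\lambda_\alpha$.

Finally, draw a fresh logistic vector $L$, a uniform $q\in[0,1)$ and a uniform $j\in\{0,\dots,T-1\}$. The output is the configuration $X_\alpha=\mathbf 1\{x^j_\alpha(L)>q\}$.

An evaluation at round $j+1$ calls for at most two evaluations at round $j$. Every argument is a concatenation of pieces of $L,L^0,\dots,L^{T-1}$, described by at most $T$ breakpoints. Random variables are drawn when first needed, and arcs are drawn in constant time from tables prepared in linear time. The cost of one $X_\alpha$ is therefore bounded in terms of $T$ alone. The vertices it may consult are determined by the seeds; there are at most $2^T$ of them, all within distance $T$ of $\alpha$.

### 3.3 Setting the model from historical data

We minimize $\Gamma$ over $\{|w|\le Bn\}$ by exponential weights. Add to $\mathcal A$ a dummy index, which absorbs unused weight, and let $N=|\mathcal A|+1$. Given integers $J$ and $R$, perform the following for $i=1,\dots,J$.

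1. Define a probability vector by $\pi^i_e\propto\exp\bigl(-\sqrt{2\log N/J}\,\sum_{i'<i}f^{i'}_e\bigr)$, and set $w^i_e=Bn\,\pi^i_e$ for $e\in\mathcal A$.
2. Draw $X^i$ by the procedure of Section 3.2, with weights $w^i$ and no observation.
3. Set $f^i_{\alpha\beta}=\hat d_{\alpha\beta}-(X^i_\alpha-X^i_\beta)_+$ on $\mathcal A$, and $f^i=0$ at the dummy index.

Then draw $R$ independent indices from $\frac1J\sum_i\pi^i$. The output $w$ gives each arc the weight $Bn/R$ multiplied by the number of times it was drawn.

### 3.4 Reconstruction and prediction

The weights $w$ are computed off-line as above. When $Y$ arrives, $b_\alpha$ is the average of $X_\alpha$ over $\lceil\varepsilon^{-2}\rceil$ independent runs of the propagation procedure, with weights $w$ and observation $Y$. All parameters are specified in Section 4.4.

## 4 General properties of attractive models

### 4.1 Entropy as a linear functional

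Let $L=(L_1,\dots,L_n)$ be independent logistic variables. A *causal profile* is a random vector $x\in[0,1]^{\mathcal V}$ such that each $x_\alpha$ is a function of $L_1,\dots,L_\alpha$ and of an auxiliary variable $\zeta$ independent of $L$.

The *rounding* of any random $x\in[0,1]^{\mathcal V}$ is the configuration $X_\alpha=\mathbf 1\{x_\alpha>q\}$, where $q$ is uniform on $[0,1)$ and independent of everything else. Integrating over $q$ gives Lovász's identity [20]:

$$\mathbb E\,U_w(X)=\mathbb E\,U_w(x). \tag{4.1}$$

The next statement is a form of the sequential logit representation, known in discrete choice theory and in perturbation methods [25, 15].

**Proposition 4.1.**

*(a) Every law $\nu$ on $\{0,1\}^{\mathcal V}$ is the law of a $\{0,1\}$-valued causal profile $X^\nu=X^\nu(L)$ with $\mathbb E\langle L,X^\nu\rangle=H(\nu)$.*

*(b) The rounding $X$ of a causal profile $x$ satisfies $H(X)\ge\mathbb E\langle L,x\rangle$.*

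*Proof.* If an event $A$ has probability $p$, then

$$\mathbb E[L_\alpha\mathbf 1_A]\le\int_0^p\log\frac{1-u}{u}\,du=h(p),$$

with equality for $A=\{L_\alpha>\log\frac{1-p}p\}$. For (a), generate the coordinates in order using these events, with $p$ equal to the conditional probability of $\tau_\alpha=1$ given the earlier coordinates. The chain rule gives the claim.

For (b), the variables $(q,\zeta,L_{<\alpha})$ determine $X_{<\alpha}$ and are independent of $L_\alpha$. Hence

$$H(X)\ge\sum_\alpha H(X_\alpha\mid q,\zeta,L_{<\alpha})\ge\sum_\alpha\mathbb E[L_\alpha X_\alpha]=\mathbb E\langle L,x\rangle.\qquad\square$$

### 4.2 Bounding the weights

By (2.2), a law $\nu$ with $d^\nu\le d^P$ on $\mathcal A$ satisfies $H(\nu)\le\Gamma(w)$. If we only know that $d^\nu\le d^P+\eta$, the same argument loses $\eta|w|$, which may be arbitrarily large. The following proposition removes the dependence on $|w|$, and is the central step of the paper.

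**Proposition 4.2.** *Let $0<\gamma\le1/6$, and put*

$$k=\lceil\gamma^{-5}\rceil,\qquad t_0=\frac{\gamma^2}{20k^2},\qquad \eta=t_0\,e^{-13k^2/\gamma}.$$

*Let $P$ and $\nu$ be laws with $d^\nu_e\le d^P_e+\eta$ for all $e\in\mathcal A$. Then every $w\ge0$ with $\langle w,d^P\rangle\le n$ satisfies*

$$H(\nu)\le\Gamma(w)+\bigl(2\gamma+h(3\gamma)\bigr)n .$$

*Proof.* Write $d=d^P$ and $p_\alpha=P(\tau_\alpha=1)$, and note that

$$p_\alpha-p_\beta\le d_{\alpha\beta}. \tag{4.2}$$

We shall transform $\nu$ into a law with almost as much entropy and with mean energy at most $\langle w,d\rangle+\gamma n$.

*Step 1: removing collective fluctuations.* We start by conditioning on a random set of vertices, as in [21, 9]. Let $\sigma\sim\nu$, let $S$ contain each vertex independently with probability $\gamma$, and put $\omega=(S,\sigma_S)$. Let $\nu_\omega$ be the conditional law of $\sigma$, and let $K=\mathbb E\operatorname{Cov}(\sigma\mid\omega)$.

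For $v\in\mathbb R^n$, the estimator

$$\sum_\alpha v_\alpha\Bigl(\tfrac12+\gamma^{-1}(\sigma_\alpha-\tfrac12)\mathbf 1\{\alpha\in S\}\Bigr)$$

of $\langle v,\sigma\rangle$ is a function of $\omega$, and its mean square error is at most $\|v\|_2^2/(4\gamma)$. Therefore $0\preceq K\preceq I/(4\gamma)$, and

$$\sum_\beta K_{\alpha\beta}^2=(K^2)_{\alpha\alpha}\le\frac{K_{\alpha\alpha}}{4\gamma}\le\frac1{16\gamma}.$$

Call two distinct vertices *partners* if $K_{\alpha\beta}>\gamma^2/2$. Each vertex has at most $k$ partners. We extend $K$ by zero to $\top$ and $\bot$, which have none.

Now define a causal profile by averaging over $\omega$ with $L$ held fixed:

$$x(L)=\mathbb E_\omega\,X^{\nu_\omega}(L).$$

By Proposition 4.1(a),

$$\mathbb E\langle L,x\rangle=H(\sigma\mid\omega)\ge H(\nu)-\gamma n. \tag{4.3}$$

Let $x'=x(L')$, where $L'$ is an independent copy of $L$, and put $m_\alpha=\mathbb E[\sigma_\alpha\mid\omega]$. Jensen's inequality in $\omega$ gives, for all $\alpha$ and $\beta$,

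$$\mathbb E(x_\alpha-x_\beta)_+\le d^\nu_{\alpha\beta},\qquad \mathbb E(x_\alpha-x'_\beta)_+\le\mathbb E\,m_\alpha(1-m_\beta)=d^\nu_{\alpha\beta}+K_{\alpha\beta}. \tag{4.4}$$

The hypothesis on the arcs $(\top,\alpha)$ and $(\alpha,\bot)$ implies $|\mathbb Ex_\alpha-p_\alpha|\le\eta$. Multiplying either $x_\alpha$ or $1-x_\alpha$ by a constant in $[0,1]$, we obtain $\tilde x_\alpha\in[0,1]$ with mean exactly $p_\alpha$ and with $\mathbb E|\tilde x_\alpha-x_\alpha|\le\eta$. The bounds (4.4) hold for $\tilde x$ after adding $2\eta$ to their right-hand sides.

*Step 2: clipping.* Let $\xi$ be a $[0,1]$-valued variable of mean $p$. Define real numbers $u^\circ(\xi)$ and $l^\circ(\xi)$ by

$$\mathbb E(\xi-u^\circ)_+=\gamma,\qquad\mathbb E(l^\circ-\xi)_+=\gamma .$$

Set $u=\max(u^\circ,p)$, $l=\min(l^\circ,p)$ and $\Psi\xi=\Pi_{[l,u]}(\xi)$.

Since $\mathbb E(\xi-p)_+=\mathbb E(p-\xi)_+$, there are two cases. Either this common value is at most $\gamma$ and $\Psi\xi=p$, or $l<p<u$ and the projection removes exactly $\gamma$ on each side. In both cases, $\mathbb E\Psi\xi=p$ and $\mathbb E|\Psi\xi-\xi|\le2\gamma$.

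The map $\Psi$ preserves order, because $u$ and $l$ are nondecreasing in $\xi$. The argument of Crandall and Tartar [6] then gives

$$\mathbb E(\Psi\xi-\Psi\xi')_+\le\mathbb E\bigl[\Psi(\xi\vee\xi')-\Psi\xi'\bigr]=\mathbb E(\xi-\xi')_+ . \tag{4.5}$$

We also need a separation property. If $\xi$ and $\xi'$ are independent, with means $p$ and $p'$, then

$$\mathbb E(\xi-\xi')_+\le\gamma^2\quad\Longrightarrow\quad u(\xi)-l(\xi')\le(p-p')_+ . \tag{4.6}$$

Indeed, Jensen's inequality bounds both $\mathbb E(\xi-p')_+$ and $\mathbb E(p-\xi')_+$ by $\gamma^2$. Thus $u^\circ(\xi)\le p'$ and $p\le l^\circ(\xi')$. It remains to check that $u^\circ(\xi)\le l^\circ(\xi')$. If instead $l^\circ(\xi')<c<u^\circ(\xi)$, then $\mathbb E(\xi-c)_+>\gamma$. Since $c<1$, we also have $\mathbb P(\xi'<c)\ge\mathbb E(c-\xi')_+>\gamma$. By independence, $\mathbb E(\xi-\xi')_+>\gamma^2$, which is a contradiction.

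Put $\bar x_\alpha=\Psi\tilde x_\alpha$, and let $l_\alpha\le p_\alpha\le u_\alpha$ be the corresponding clipping levels. The values at $\top$ and $\bot$ are unchanged. From (4.4) and (4.5),

$$\mathbb E(\bar x_\alpha-\bar x_\beta)_+\le d^\nu_{\alpha\beta}+2\eta. \tag{4.7}$$

From (4.4) and (4.6), if $\alpha\neq\beta$ are not partners and $d^\nu_{\alpha\beta}+2\eta\le\gamma^2/2$, then

$$u_\alpha-l_\beta\le(p_\alpha-p_\beta)_+ . \tag{4.8}$$

The last inequality has no error term. This is what will allow us to handle arbitrarily large weights.

*Step 3: repairing the stiff arcs.* Let $W(t)=\sum_{e:\,d_e>t}w_e$. Since $\int_0^\infty W(t)\,dt=\langle w,d\rangle\le n$, there is $t\in[\eta,t_0]$ such that

$$tW(t)\le\frac n{\log(t_0/\eta)}=\frac{\gamma n}{13k^2}. \tag{4.9}$$

Call an arc *stiff* if $d_e\le t$. A *stiff path* is a simple directed path of stiff arcs, and its *length* is the sum of their $d_e$. It is *short* if it has at most $2k+2$ arcs. If a short stiff path leads from $\alpha$ to $\beta$, the triangle inequality gives

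$$d^\nu_{\alpha\beta}+2\eta\le(2k+2)(t+\eta)+2\eta\le10kt\le\gamma^2/2. \tag{4.10}$$

We claim that every stiff path from $\alpha$ to $\beta\ne\alpha$ satisfies

$$\bar x_\alpha-\bar x_\beta\le\text{its length}, \tag{4.11}$$

except possibly when it is short and its endpoints are partners.

For a short path whose endpoints are not partners, this follows from (4.8) and (4.2). Consider a path with more than $2k+2$ arcs. One of the $k+1$ vertices following $\alpha$, say $\alpha'$, is not a partner of $\alpha$. One of the $k+1$ vertices preceding $\beta$, say $\beta'$, is not a partner of $\beta$. Moreover, $\alpha'$ comes before $\beta'$. Applying (4.8) to the two short end pieces, we find

$$\bar x_\alpha\le u_\alpha\le p_{\alpha'}+(p_\alpha-p_{\alpha'})_+,\qquad \bar x_\beta\ge l_\beta\ge p_{\beta'}-(p_{\beta'}-p_\beta)_+ .$$

Subtracting, and applying (4.2) along the three pieces of the path, proves (4.11).

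Define $z_\alpha$ as the minimum of $\bar x_\beta+\text{length}$ over all stiff paths from $\alpha$ to any vertex $\beta$, including the trivial path. Then $0\le z_\alpha\le\bar x_\alpha$, and every stiff arc satisfies

$$z_\alpha-z_\beta\le d_{\alpha\beta}. \tag{4.12}$$

By the claim, $\bar x_\alpha-z_\alpha$ is at most the sum of $(\bar x_\alpha-\bar x_\beta)_+$ over the partners $\beta$ that can be reached from $\alpha$ by a short stiff path. Hence $z_\top=1$ and $z_\bot=0$, and (4.7) and (4.10) give

$$\mathbb E(\bar x_\alpha-z_\alpha)\le10k^2t.$$

For an arc that is not stiff, it follows that

$$\mathbb E(z_\alpha-z_\beta)_+\le\mathbb E(\bar x_\alpha-\bar x_\beta)_++\mathbb E(\bar x_\beta-z_\beta)\le d_{\alpha\beta}+3\eta+10k^2t\le d_{\alpha\beta}+13k^2t .$$

Together with (4.12) and (4.9), this yields

$$\mathbb E\,U_w(z)\le\langle w,d\rangle+13k^2\,tW(t)\le\langle w,d\rangle+\gamma n. \tag{4.13}$$

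*Step 4: comparing entropies.* For each $\alpha$,

$$\mathbb E|z_\alpha-x_\alpha|\le\eta+2\gamma+10k^2t\le3\gamma.$$

Let $X$ and $\tilde X$ be the roundings of $x$ and $z$ with the same $q$. They differ at each vertex with probability at most $3\gamma\le1/2$, so $H(X)\le H(\tilde X)+nh(3\gamma)$. By (4.3) and Proposition 4.1(b), $H(\nu)\le H(X)+\gamma n$. Finally, (2.2), (4.1) and (4.13) give $H(\tilde X)\le\Gamma(w)+\gamma n$. These three inequalities prove the proposition. $\square$

Weight constraints are dual to approximate moment constraints [7], and this turns Proposition 4.2 into an approximation result.

**Proposition 4.3.** *For every $a\in(0,1)$ there is $B=\exp(O(a^{-12}))$ such that, for every graph and every law $P$,*

$$\min_{|w|\le Bn}D(P\|\mu_w)\le\bigl(\Delta(P)+a\bigr)n .$$

*Proof.* Choose $\gamma\le1/6$ of order $a/\log(2/a)$ such that $2\gamma+h(3\gamma)\le a$. Let $B=1/\eta$, with $\eta$ as in Proposition 4.2.

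By (2.2), $\Gamma(w)=\max_\nu\{H(\nu)+\langle w,d^P-d^\nu\rangle\}$. The expression in braces is continuous, concave in $\nu$ and affine in $w$. The minimax theorem gives

$$\min_{|w|\le Bn}\Gamma(w)=\max_\nu\Bigl\{H(\nu)-Bn\max_{e\in\mathcal A}(d^\nu_e-d^P_e)_+\Bigr\}.$$

Taking $\nu=P$ shows that this value is nonnegative. Since $H(\nu)\le n$, a maximizer $\nu$ satisfies $d^\nu\le d^P+\eta$ on $\mathcal A$. Proposition 4.2 then shows that

$$\min_{|w|\le Bn}\Gamma(w)\le H(\nu)\le\Gamma(w')+an$$

whenever $\langle w',d^P\rangle\le n$.

Now represent an arbitrary attractive model by weights $w'$ satisfying (2.1), so that $\log Z_{w'}\ge0$. If $\langle w',d^P\rangle>n$, then $\Gamma(w')>n>\Gamma(0)$. Thus $\min_{|w|\le Bn}\Gamma(w)\le\Gamma(w')+an$ in all cases. $\square$

### 4.3 Stability of the conditional laws

The probes determine the total congestion up to small fluctuations, and conditioning on their reports preserves attractiveness. Together, these two facts give a transport–entropy inequality that holds at all temperatures. The coupling used below is that of Gozlan, Roberto, Samson and Tetali [14], from their proof of the four functions theorem [1].

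**Proposition 4.4.** *Let $\mu$ be attractive and let $P$ be any law. For each observation $y$, let $\nu_y$ be a law with $D(\nu_y\|\mu_y)\le an$, where $a>0$. If $Y$ is generated from $\tau\sim P$, then*

$$\mathbb E\,\frac1n\sum_\alpha\bigl|\nu_Y(\tau_\alpha=1)-P_Y(\tau_\alpha=1)\bigr|\le4\sqrt{\frac{D(P\|\mu)/n+a/2}{\varrho}} .$$

*Proof.* Let $M(\tau)=\sum_\alpha\tau_\alpha$. Assign each vertex to one route containing it, and let $M_r\le\ell$ be the number of congested vertices assigned to route $r$. Let $\chi_r$ indicate that $r$ is driven. Then $\hat M=\sum_r\chi_rM_r/\delta_r$ is a function of $Y$.

Fix $0<s\le\varrho$. Given $\tau$, the variables $sM_r(1-\chi_r/\delta_r)$ are independent, centered and bounded by $1$ in absolute value. Their variances sum to at most $s^2\ell n/\delta$. Since $e^v\le1+v+v^2$ for $|v|\le1$, the functions

$$A_\pm(y)=\sum_\tau\mu_y(\tau)\,e^{\pm s(M(\tau)-\hat M(y))}$$

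have expectation at most $e^{s^2n/\varrho}$ when $Y$ is generated from $\mu$.

Let $D_0$ be the relative entropy of the law of $Y$ under $P$ with respect to its law under $\mu$. We use the variational inequality

$$\mathbb E_QF\le D(Q\|Q')+\log\mathbb E_{Q'}e^F. \tag{4.14}$$

It shows that, when $Y$ is generated from $P$,

$$\mathbb E\log A_\pm(Y)\le D_0+s^2n/\varrho. \tag{4.15}$$

Fix $y$, and build $X=X^{P_y}$ and $X'=X^{\nu_y}$ from the same vector $L$. Then $X\vee X'$ and $X\wedge X'$ are causal and compatible with $y$. Call their laws $Q_+$ and $Q_-$. By Proposition 4.1,

$$H(Q_+)+H(Q_-)\ge\mathbb E\langle L,X+X'\rangle=H(P_y)+H(\nu_y).$$

Cut functions are submodular:

$$U_w(X\vee X')+U_w(X\wedge X')\le U_w(X)+U_w(X').$$

The conditional version of (2.2) therefore gives

$$D(Q_+\|\mu_y)+D(Q_-\|\mu_y)\le D(P_y\|\mu_y)+an .$$

Observe that $\|X-X'\|_1=M(X\vee X')-M(X\wedge X')$. Apply (4.14) to $Q_\pm$ and $\mu_y$ with $F=\pm s(M-\hat M(y))$, and add the two inequalities:

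$$s\,\mathbb E\|X-X'\|_1\le D(P_y\|\mu_y)+an+\log A_+(y)+\log A_-(y).$$

Average over $y$, using (4.15) and the chain rule $D_0+\mathbb E\,D(P_Y\|\mu_Y)=D(P\|\mu)$. With $b=D(P\|\mu)/n+a/2$, the left-hand side of the proposition is at most $2b/s+2s/\varrho$. If $b\le\varrho$, take $s=\sqrt{b\varrho}$. Otherwise the statement is trivial. $\square$

### 4.4 Convergence of the algorithms

The bound on the total weight is the only hypothesis needed by the propagation procedure. Individual vertices may have arbitrarily large degree.

**Proposition 4.5.** *Let $|w|\le Bn$ and $T\ge9(1+2B)^2/a^2$. For every observation $y$, the law $\nu_y$ of the output of Section 3.2 satisfies $D(\nu_y\|(\mu_w)_y)\le an$.*

*Proof.* For a causal profile $x$, put $\Phi(x)=\mathbb E[\langle L,x\rangle-U_w(x)]$. Let $x^*=X^{(\mu_w)_y}$ and $x^j=x^j(L)$. By Proposition 4.1(a), $\Phi(x^*)$ is the logarithm of the partition function restricted to configurations compatible with $y$. Proposition 4.1(b) and (4.1) then give

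$$D(\nu_y\|(\mu_w)_y)\le\frac1T\sum_{j<T}\bigl(\Phi(x^*)-\Phi(x^j)\bigr). \tag{4.16}$$

The convex function $U_w$ has the subgradient

$$G_\alpha(x)=\sum_\beta w_{\alpha\beta}\mathbf 1\{x_\alpha>x_\beta\}-\sum_\beta w_{\beta\alpha}\mathbf 1\{x_\beta>x_\alpha\}.$$

Condition on $L_1,\dots,L_\alpha$ and on the seeds of the rounds before $j$. The vector $\lambda'$ used in $g^j_\alpha(L)$ then has the same law as $L$, and $x^j_\alpha(\lambda')=x^j_\alpha(L)$. Hence $c_\alpha g^j_\alpha(L)$ and $G_\alpha(x^j)$ have the same conditional mean. The difference $x^*_\alpha-x^j_\alpha$ is determined by this conditioning, and it vanishes at observed vertices. Writing $v^j_\alpha=L_\alpha/c_\alpha-g^j_\alpha(L)$, we obtain

$$\Phi(x^*)-\Phi(x^j)\le\mathbb E\langle L-G(x^j),x^*-x^j\rangle=\sum_{\alpha\text{ unobserved}}c_\alpha\,\mathbb E\bigl[v^j_\alpha(x^*_\alpha-x^j_\alpha)\bigr].$$

Projection on $[0,1]$ does not increase the distance to $x^*_\alpha$, so (3.1) implies

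$$v^j_\alpha(x^*_\alpha-x^j_\alpha)\le\frac{(x^j_\alpha-x^*_\alpha)^2-(x^{j+1}_\alpha-x^*_\alpha)^2}{2\theta}+\frac\theta2(v^j_\alpha)^2 .$$

Moreover, $\mathbb E(v^j_\alpha)^2\le2(\pi^2/3+1)\le9$. Summing over $j$, the right-hand side of (4.16) is at most

$$\Bigl(\frac1{2\theta T}+\frac{9\theta}2\Bigr)\sum_\alpha c_\alpha\le\frac{3(1+2B)n}{\sqrt T}\le an.\qquad\square$$

*Proof of Theorem 3.1.* Put $a=\varepsilon/6$. Take $B$ from Proposition 4.3 and $T$ from Proposition 4.5, and set

$$\eta=a/B,\qquad J=\lceil2B^2a^{-2}\log N\rceil,\qquad R=\lceil B^2a^{-2}n\rceil .$$

Let $w^*$ minimize $\Gamma$ on $\{|w|\le Bn\}$, and let $\nu_i$ be the law of $X^i$ given the earlier steps. Apply (2.2) to $\nu_i$ at $w^i$ and at $w^*$. By Proposition 4.5,

$$\Gamma(w^i)-\Gamma(w^*)\le\langle w^i-w^*,d^P-d^{\nu_i}\rangle+an\le\langle w^i-w^*,\hat d-d^{\nu_i}\rangle+3an .$$

The regret bound for exponential weights [5, Theorem 2.2] states that, for any loss vectors $f^i\in[-1,1]^N$ and any probability vector $\pi$,

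$$\sum_{i\le J}\langle\pi^i-\pi,f^i\rangle\le\sqrt{2J\log N}.$$

On $\mathcal A$, the conditional mean of $f^i$ is $\hat d-d^{\nu_i}$. By convexity, the average $\bar w=\frac1J\sum_iw^i$ therefore satisfies

$$\mathbb E\,\Gamma(\bar w)\le\Gamma(w^*)+Bn\sqrt{2\log N/J}+3an\le\Gamma(w^*)+4an .$$

Given $\bar w$, the output $w$ has mean $\bar w$, and each $U_w(\tau)$ is an average of $R$ independent variables in $[0,Bn]$. Hoeffding's lemma and the usual bound on a maximum of sub-Gaussian variables give

$$\mathbb E\max_\tau\bigl(U_{\bar w}(\tau)-U_w(\tau)\bigr)\le Bn\sqrt{\frac{n\log2}{2R}}\le an .$$

This bounds $\mathbb E\log(Z_w/Z_{\bar w})$, so that $\mathbb E\,\Gamma(w)\le\Gamma(w^*)+5an$. Proposition 4.3 now yields $\mathbb E\,D(P\|\mu_w)\le(\Delta(P)+6a)n$.

By construction, $|w|\le Bn$ and at most $R$ weights are nonzero. Each of the $J$ steps costs $O_\varepsilon(n+m)$ operations, and $\log N=O(\log n)$. $\square$

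*Proof of Theorem 3.2.* Put $a=\varepsilon^2\varrho/100$. Run the encoder of Theorem 3.1 with accuracy $a$, and the propagation procedure with accuracy $a$ as in Proposition 4.5. The weights $w$ are independent of $(\tau,Y)$. Apply Proposition 4.4 to $\mu_w$, and then Jensen's inequality in $w$:

$$\mathbb E\,\frac1n\sum_\alpha\bigl|\nu_Y(\tau_\alpha=1)-P_Y(\tau_\alpha=1)\bigr|\le4\sqrt{\frac{\Delta(P)+3a/2}\varrho}\le4\sqrt{\Delta(P)/\varrho}+\frac\varepsilon2 .$$

Given $w$ and $Y$, the belief $b_\alpha$ is an average of $\lceil\varepsilon^{-2}\rceil$ independent bits of mean $\nu_Y(\tau_\alpha=1)$. This adds at most $\varepsilon/2$ to the error. The claims on cost and locality were established in Section 3.2. $\square$

## 5 Scope of the method

### 5.1 Data and constants

The historical data can be collected by the probes themselves. On any day, two given vertices are both observed with probability at least $\delta^2$. By Chernoff's bound and a union bound over the arcs, $O(\delta^{-2}\eta^{-2}\log n)$ independent days provide $\eta$-accurate data with probability at least $1-1/n$. No complete configuration ever has to be observed.

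The results also cover $p$ ordered congestion levels $\sigma_\alpha\in\{0,\dots,p-1\}$ with submodular pair energies. Represent $\sigma_\alpha$ by the bits $\mathbf 1\{\sigma_\alpha\ge j\}$, $1\le j<p$. The coefficients of products of bits are mixed second differences of the energy, so they are attractive. The ordering of the bits at one site is enforced by arcs whose weights tend to infinity. The resulting binary law has $\Delta(P)=0$, and $\ell$ is multiplied by $p-1$.

The constants are far from practical. Our bounds on $B$ and $1/\eta$ are exponential in a power of $1/(\varepsilon\varrho)$, and the bound on the running time per vertex is doubly exponential. Moreover, the guarantee concerns the average over vertices, not each vertex separately.

### 5.2 A toy model with many patterns

It was suggested in [11] that frustrated models could store many traffic patterns. They can, but the patterns may then be invisible to rough marginals and to local decoders. In the following statement, vertices are revealed independently with a fixed probability $\delta\in(0,1)$.

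**Proposition 5.1.** *There are Ising models $P_n$ on $n$ vertices, with couplings of both signs, such that $H(P_n)=o(n)$ and:*

1. *for every fixed $C$, all marginals on $C$ vertices converge uniformly to the uniform law;*
2. *$\tau$ can be recovered from $Y$ with probability tending to $1$.*

*Proof.* Use spins $\pm1$. Let $\Xi$ be a uniform random sign matrix with $n$ rows and $k=\lceil\log^2n\rceil$ columns. We first recall why, with probability tending to $1$, its column space contains no sign vectors other than the columns and their opposites. This is a weak form of a theorem of Odlyzko [23].

The first $\lfloor n/2\rfloor$ rows have rank $k$, except with probability at most $k2^{k-\lfloor n/2\rfloor}$. Given these rows, there are at most $2^k$ candidates $v$ for $\Xi v\in\{\pm1\}^n$. If $v$ has two nonzero entries $v_i$ and $v_j$, then $\pm v_i\pm v_j$ takes at least three values. Each remaining row therefore produces $\pm1$ with probability at most $3/4$. A union bound excludes all such $v$.

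Let $P'_n$ be uniform on the $2k$ signed columns. Hoeffding's inequality shows that, with probability tending to $1$, any two of them differ on at least $n/3$ vertices. It also shows that every cylinder event on at most $\log\log n$ vertices has $P'_n$-probability within $(\log n)^{-1/4}$ of its uniform value. Fix a matrix with all these properties. Then $P'_n$ has entropy $o(n)$ and satisfies the first assertion. The probes fail to identify the pattern with probability at most $2k(1-\delta)^{n/3}$.

The squared Euclidean distance to the column space is a quadratic energy, and its ground states are exactly the signed columns. At a sufficiently low temperature, its Gibbs law $P_n$ is within $1/n$ of $P'_n$ in total variation, and inherits the three properties. $\square$

For these models, the Bayes predictor is almost exact. A decoder that consults a bounded set of vertices, chosen in advance, has expected error $1/2-o(1)$ at every unobserved vertex. Thus the conclusion of Theorem 3.2 fails for general Ising models.

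Likewise, let $U$ be any pair energy whose coefficients have total absolute value $O(n)$. It has the same mean under $P_n$ as under the uniform law, up to $o(n)$. By (2.2), which holds for weights of either sign, its Gibbs law $\mu$ satisfies $D(P_n\|\mu)\ge n\log2-o(n)$. Thus Theorem 3.1 has no analogue for general Ising models either.

## 6 Conclusion and open questions

For attractive traffic, the program proposed in [11] can be carried out with vanishing loss. Pair marginals of fixed precision determine a sparse model, and a bounded computation at each vertex turns the probe reports into nearly optimal predictions. The instability of BP at strong correlations is therefore a limitation of that algorithm, and not of the data.

Three questions remain.

- Can $B$ and $1/\eta$ be taken polynomial in $1/\varepsilon$? The exponential loss comes only from the choice of scale in (4.9).
- Does Theorem 3.2 extend to attractive models with hidden variables, such as the regional traffic indices proposed in [11], using marginals of bounded order?
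- Can the recursion (3.1) be replaced by a procedure of practical cost, closer to BP, with the same guarantee?
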